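\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\uno}{\mathbf 1}
\newcommand{\fro}{\mathrm F}
\newcommand{\T}{\mathrm T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\rd}{\rho_{\mathrm d}}
\newcommand{\rr}{\rho_{\mathrm r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title[Planted bipartitions and the threshold $1/\sqrt3$]
{Worst-case recovery of a planted bipartition from a Frobenius cosine:
the threshold $1/\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all we know about a vector $z\in\{\pm1\}^n$ is that the Frobenius
cosine between $zz^\T$ and a given real symmetric matrix $A$ is at least a known
constant $c$. The signs of a leading eigenvector of $A$ approximate $\pm z$ when
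$c>1/\sqrt2$. We ask what the best method can recover, in the worst case over $A$
and $z$, as $n\to\infty$. We prove that an accuracy bounded away from $1/2$ can be
guaranteed if and only if $c>1/\sqrt3$. This holds both for deterministic methods
and for randomized methods that succeed with probability tending to one. The
randomized method rounds one column of the solution of a convex quadratic program,
and is optimal for a sequence of values of $c$ tending to the threshold. For
$c>1/\sqrt2$ we find the optimal accuracy of both kinds of method; in the
deterministic case it equals $c$. The threshold is the same for bisections and
modularity matrices of weighted graphs.
\end{abstract}

\smallskip
\noindent\textbf{Keywords.} Frobenius inner product, metric polytope, spectral
method, community detection. \textit{2020 MSC:} 15A18, 15A60, 05C50.

\section{Introduction}

Our starting point is a result of Fasino and Tudisco
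\cite[Thm.\ 2.1 and Lemma 3.1]{FT}, stated here for sign vectors.

\begin{theorem}\label{thm:FT}
Let $A$ be a nonzero symmetric $n\times n$ matrix, $v$ an eigenvector of its
largest eigenvalue, and $z\in\{\pm1\}^n$. If
\begin{equation}\label{eq:promise}
 \cos(A,zz^\T):=\frac{z^\T Az}{n\|A\|_\fro}\ge c
\end{equation}
with $c>1/\sqrt2$, then $\cos(v,z)^2\ge\xi:=\frac12+\frac12\sqrt{2c^2-1}$, and one
of $\pm v$ has the same sign as $z$ in at least $\xi n$ entries.
\end{theorem}

In \cite{FT} the matrix $A$ is the modularity matrix of a graph and $z$ encodes
two planted communities. The theorem needs neither a random model nor an
assumption on the spectral gap. Its constant $1/\sqrt2$ cannot be lowered, because
at that value the largest eigenvalue may be double. Maximizing $z^\T Az$ exactly
over all sign vectors breaks down at the same value. However, these facts concern
two particular methods. They do not say whether \eqref{eq:promise} still carries
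information about $z$ below $1/\sqrt2$, or whether $\xi$ is the best accuracy
above it.

In this paper we answer both questions. Let $\F(A,c)$ be the set of
$z\in\{\pm1\}^n$ satisfying \eqref{eq:promise}. The \emph{overlap} of two sign
vectors is $|w^\T z|/n$. An overlap $\rho$ means that $w$ or $-w$ classifies
correctly a fraction $(1+\rho)/2$ of the indices. For $0<c<1$, let $\rd(c)$ be the
supremum of the numbers $\rho$ with the following property: for every
$\varepsilon>0$, all large $n$ and every nonzero symmetric $n\times n$ matrix $A$,
there is a sign vector $w=w(A,c,\varepsilon)$ whose overlap with every
$z\in\F(A,c)$ is at least $\rho-\varepsilon$. Define $\rr(c)$ in the same way, but
let $w$ be random and require the inequality, for each $z\in\F(A,c)$, with
probability at least $1-\varepsilon$. Clearly $0\le\rd\le\rr$.

\begin{theorem}\label{thm:main}
Let $0<c<1$.
\begin{enumerate}
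\item If $c\le1/\sqrt3$, then $\rd(c)=\rr(c)=0$.
\item If $c>1/\sqrt3$ and $r=\sqrt{(3c^2-1)/2}$, then
$$
 \rd(c)\ge\frac{3c^2-1}{60}>0,\qquad
 r\le\rr(c)\le\frac1{\lfloor1/r\rfloor}.
$$
In particular, $\rr(c)=r$ whenever $1/r$ is an integer.
\item If $c>1/\sqrt2$, then $\rd(c)=2c-1$ and $\rr(c)=\xi$.
\end{enumerate}
\end{theorem}

Thus recovery remains possible in a range where the leading eigenvector and the
maximizer of $z^\T Az$ can both be orthogonal to $z$. In the range of
Theorem~\ref{thm:FT}, the best deterministic accuracy is the cosine itself, and
the best randomized method has half the worst-case error of sign rounding. We do
not determine $\rd$ on $(1/\sqrt3,1/\sqrt2\,]$, nor $\rr$ on that interval when
$1/r$ is not an integer.

The closest earlier work besides \cite{FT} is that of Hopkins and Steurer
\cite{HS}. From a matrix having any fixed positive cosine with $zz^\T$ they obtain
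a random vector whose squared correlation with $z$ is bounded below \emph{in
expectation}. Theorem~\ref{thm:main} says exactly when positive correlation can
be had with certainty, or with high probability, without further data. We borrow
their correlation-preserving projection (Lemma~\ref{lem:proj}). Reading a
bipartition from one row of a matrix is an idea from correlation clustering
\cite{BBC}. Meil\u a \cite{M1,M2} gives model-free certificates, computed from the
data, that all good clusterings are close to a given one. The robust algorithms in
\cite{DOHS,HHMRS,LM} start from a random model which is then corrupted. Our
results are of a different kind and do not improve on theirs in those models.

The rest of this section fixes notation. Section~\ref{sec:loc} contains the
localization theorem behind the constant $1/\sqrt3$ and the examples showing that
it is sharp. In Section~\ref{sec:sign} we pass from real vectors to sign vectors
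without using randomness. Section~\ref{sec:comm} completes the proof of
Theorem~\ref{thm:main} and applies it to community detection.

\subsection{Normalized inner products and the metric polytope}

We write $\uno$ for the all-ones vector and $J=\uno\uno^\T$. For vectors we use
$$
 \ip xy=\frac{x^\T y}n,\qquad \|x\|^2=\ip xx,\qquad \|x\|_1=\frac1n\sum_j|x_j|.
$$
For matrices, $\ip AB=\mathrm{tr}(AB^\T)/n^2$, $\|A\|=\|A\|_\fro/n$ and
$q_A(y)=\ip A{yy^\T}$. So \eqref{eq:promise} reads $q_A(z)\ge c\|A\|$.

A symmetric matrix can be written as $A=\sum_i\lambda_iv_iv_i^\T$ with
$\ip{v_i}{v_j}=\delta_{ij}$ and $\lambda_1\ge\lambda_2\ge\cdots$. Then
$\|A\|^2=\sum_i\lambda_i^2$ and $q_A(y)=\sum_i\lambda_i\ip{v_i}y^2$. Hence, if
$\|A\|=1$,
\begin{equation}\label{eq:spec}
 q_A(y)\le\lambda_1a^2+\nu\,(\|y\|^2-a^2),\qquad
 a=|\ip{v_1}y|,\quad \nu=\sqrt{1-\lambda_1^2}.
\end{equation}

Call $x\in[-1,1]^n$ \emph{compatible} with a symmetric matrix $Y$ if
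\begin{equation}\label{eq:comp}
 |x_j-\sigma x_k|\le1-\sigma Y_{jk}\qquad\text{for all }j,k\text{ and }\sigma=\pm1.
\end{equation}
Compatibility is preserved when $x$ is multiplied by a number in $[0,1]$. Let
$\mathcal M$ be the set of symmetric matrices $Y$ with unit diagonal and entries
in $[-1,1]$ all of whose columns are compatible with $Y$. This is the metric
polytope \cite{DL}, written in $\pm1$ coordinates. It is defined by $O(n^3)$
linear constraints and contains $zz^\T$ for every sign vector $z$.

\begin{lemma}[cf.\ {\cite[\S2.3]{HS}}]\label{lem:proj}
Let $c>0$ and $\F(A,c)\neq\emptyset$. Let $Y$ be the matrix of least norm in
$\{X\in\mathcal M:\ip AX\ge c\|A\|\}$. Then $c\le\|Y\|\le1$, and
$q_Y(z)\ge\|Y\|^2$ for all $z\in\F(A,c)$.
\end{lemma}

\begin{proof}
The lower bound on $\|Y\|$ follows from the Cauchy--Schwarz inequality, and the
upper bound from $|Y_{jk}|\le1$. The set is convex and contains $zz^\T$, so
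minimality gives $\ip Y{zz^\T-Y}\ge0$.
\end{proof}

\section{Localization of a sign vector}\label{sec:loc}

We now show that a single column of $Y$ is correlated with all the vectors of
$\F(A,c)$ at once.

\begin{theorem}\label{thm:col}
Let $c>1/\sqrt3$, let $Y$ be as in Lemma~\ref{lem:proj}, and let $x\in[-1,1]^n$ be
a column of $Y$ of largest norm. Then
$$
 |\ip xz|\ge\sqrt{\frac{3c^2-1}2}\qquad\text{for every }z\in\F(A,c).
$$
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{eq:S}
 S_{jk}=1+Y_{jk}^2-x_j^2-x_k^2-2z_jz_k(Y_{jk}-x_jx_k).
\end{equation}
Since $z_j,z_k\in\{\pm1\}$, inequality \eqref{eq:comp} with $\sigma=z_jz_k$ gives
\begin{equation}\label{eq:Spos}
 S_{jk}=(1-z_jz_kY_{jk})^2-(x_j-z_jz_kx_k)^2\ge0.
\end{equation}
On the other hand,
\begin{equation}\label{eq:mean}
 \frac1{n^2}\sum_{j,k}S_{jk}=1+\|Y\|^2-2\|x\|^2-2q_Y(z)+2\ip xz^2.
\end{equation}
The squared norms of the columns of $Y$ have mean $\|Y\|^2$, so
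$\|x\|^2\ge\|Y\|^2$. By Lemma~\ref{lem:proj},
$$
 2\ip xz^2\ge2\|x\|^2+2q_Y(z)-\|Y\|^2-1\ge3\|Y\|^2-1\ge3c^2-1.\qedhere
$$
\end{proof}

One consequence is a bound on the level at which a quadratic form can connect a
sign vector to its negative.

\begin{corollary}\label{cor:path}
Let $z^{(0)},\dots,z^{(\ell)}=-z^{(0)}$ be sign vectors such that consecutive ones
differ in at most $k$ entries. Then every symmetric matrix $A$ satisfies
$$
 \min_p\,(z^{(p)})^\T Az^{(p)}\le\sqrt{\frac{n^2+2k^2}3}\;\|A\|_\fro.
$$
\end{corollary}

\begin{proof}
For any $w\in[-1,1]^n$, the sequence $\ip w{z^{(p)}}$ moves by at most $2k/n$ at
each step and ends at the negative of its first term. Therefore
\begin{equation}\label{eq:cross}
 \min_p|\ip w{z^{(p)}}|\le k/n.
\end{equation}
We may assume that $A\ne O$ and that the least of the cosines
$\cos(A,z^{(p)}(z^{(p)})^\T)$, say $c$, exceeds $1/\sqrt3$. Theorem~\ref{thm:col}
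and \eqref{eq:cross} then give $3c^2-1\le2k^2/n^2$, which is the claim.
\end{proof}

Both results are sharp. Let $n=mk$. For $0\le p\le m$, let $z^{(p)}$ have its
first $pk$ entries equal to $-1$ and the others equal to $1$; these vectors are
familiar from Knuth's balanced codes \cite{K}. Set
\begin{equation}\label{eq:chain}
 A=\frac1m\sum_{p=0}^{m-1}z^{(p)}(z^{(p)})^\T.
\end{equation}
We have $\ip{z^{(p)}}{z^{(p')}}=1-2|p-p'|/m$, whose square depends only on $p-p'$
modulo $m$. Hence, for every $p$,
$$
 q_A(z^{(p)})=\|A\|^2=\frac1m\sum_{d=0}^{m-1}\Big(1-\frac{2d}m\Big)^2
 =\frac13+\frac2{3m^2}=:c_m^2.
$$
So all the $z^{(p)}$ have cosine $c_m$, and Corollary~\ref{cor:path} holds with
equality. By \eqref{eq:cross}, every $w\in[-1,1]^n$ has
$|\ip w{z^{(p)}}|\le1/m$ for some $p<m$. This is the value given by
Theorem~\ref{thm:col} at $c=c_m$.

A second example is $A=J_k\oplus J_{n-k}$ with $n/2\le k<n$, where $J_k$ is the
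all-ones matrix of order $k$. The two vectors $z^\pm=(\uno,\pm\uno)$ have cosine
$\sqrt{k^2+(n-k)^2}/n$, and
\begin{equation}\label{eq:two}
 |\ip w{z^+}|+|\ip w{z^-}|\le2k/n\qquad\text{for all }w\in[-1,1]^n.
\end{equation}
Adding a small positive multiple of $J$ changes the cosines arbitrarily little. It
makes $z^+$ both the sign pattern of the leading eigenvector and, up to sign, the
only maximizer of $z^\T Az$. Yet $\ip{z^+}{z^-}=2k/n-1$. Thus neither of these two
methods can guarantee an accuracy above $\xi$ when $c>1/\sqrt2$, or any positive
overlap when $c<1/\sqrt2$.

\section{The signature of a deterministic estimate}\label{sec:sign}

Random rounding turns the vector of Theorem~\ref{thm:col} into a sign vector that
is good for each fixed $z$. A deterministic estimate must also withstand vectors
$z$ that are anticorrelated with the rounding errors. The relevant quantity, for
$u,y\in[-1,1]^n$, is
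$$
 D(u,y)=\max\{\|u+y\|_1,\|u-y\|_1\}-1.
$$
The next lemma explains why. Its proof is a weak regularity argument in the spirit
of \cite{FK}.

\begin{lemma}\label{lem:round}
For every $\varepsilon>0$ there is $n_0$ such that the following holds for
$n\ge n_0$. Given a symmetric $Y$ with $\|Y\|\le1$ and $u\in[-1,1]^n$, there is a
sign vector $w$ such that for each sign vector $z$ some $y\in[-1,1]^n$ satisfies
$$
 q_Y(y)\ge q_Y(z)-\varepsilon,\qquad |\ip wz|\ge D(u,y)-\varepsilon.
$$
\end{lemma}

\begin{proof}
Assume $\varepsilon\le1$ and put $\delta=\varepsilon/10$, $\eta=\delta^3$. Given
$v$ with $\|v\|\le1$, define $\tilde v$ by setting to zero the entries of modulus
above $1/\eta$ and rounding the others to multiples of $\eta$. Then
$\|v-\tilde v\|_1\le2\eta$.

Write $Y=\sum_i\lambda_iv_iv_i^\T$ and $I=\{i:|\lambda_i|>\delta\}$, so that
$|I|\le\delta^{-2}$. Partition the indices into the common level sets of
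$\tilde u$ and the $\tilde v_i$, $i\in I$. The number $K$ of cells is bounded in
terms of $\varepsilon$. Let $\Pi$ be the operator that averages over each cell.
Choose $w$ with $|\sum_{j\in C}(w_j-u_j)|\le1$ on every cell $C$, and let
$y=\Pi z$.

For $i\in I$ we have $|\ip{v_i}{z-y}|=|\ip{v_i-\tilde v_i}{z-y}|\le4\eta$, whence
$|\ip{v_i}z^2-\ip{v_i}y^2|\le8\eta$. The terms with $i\notin I$ contribute at most
$\delta$ in modulus to each of $q_Y(z)$ and $q_Y(y)$. So
$|q_Y(z)-q_Y(y)|\le8\eta\delta^{-2}+2\delta=\varepsilon$. Finally, since
$\|u-\Pi u\|_1\le4\eta$,
$$
 1\pm\ip wz=\|w\pm z\|_1\ge\|\Pi w\pm y\|_1\ge\|u\pm y\|_1-4\eta-K/n,
$$
and $4\eta+K/n\le\varepsilon$ for large $n$.
\end{proof}

We use two choices of $u$. The first is a clipped eigenvector. Clipping before
rounding is a standard device, see e.g.\ \cite[Lemma 6.29]{Priv}.

\begin{lemma}\label{lem:clip}
Let $\|v\|=1$ and $\tau>0$, and let $u$ be obtained by clipping the entries of
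$2\tau v$ to $[-1,1]$. For $y\in[-1,1]^n$ and $a=|\ip vy|$,
$$
 |\ip uy|\ge2\tau a-\tau^2,\qquad D(u,y)\ge\|y\|^2+2\tau a-\tau^2-1.
$$
\end{lemma}

\begin{proof}
We may assume $\ip vy\ge0$. From
$|2\tau v_j-u_j|=\max\{2\tau|v_j|-1,0\}\le\tau^2v_j^2$ we get
$\ip uy\ge2\tau a-\tau^2$. Moreover, $\|u+y\|_1\ge\ip{u+y}y$.
\end{proof}

The second choice is a rescaled column of $Y$. It requires a version of
Theorem~\ref{thm:col} for points inside the cube.

\begin{lemma}\label{lem:key}
Let $x$ be compatible with $Y$ and $\|x\|^2=\frac13$. If $y\in[-1,1]^n$ satisfies
$\|y\|^2\ge\frac7{10}$ and $D(x,y)\le0$, then $2q_Y(y)\le\|Y\|^2+\frac13$.
\end{lemma}

\begin{proof}
Changing the sign of $y$ if necessary, assume $N:=\ip xy\ge0$. Pick an index $j$
uniformly at random. The number $y_j$ lies in one of the intervals $[-1,-x_j]$ and
$[-x_j,1]$. Let $Z$ be a random endpoint of that interval, with conditional mean
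$y_j$. Then
$$
 \E[x_jZ]=N,\qquad \E|x_j+Z|=\|x+y\|_1\le1,\qquad \E[Z^2]\ge\tfrac7{10}.
$$
Let $B$ be the event $|Z|<1$. On $B$ we have $Z=-x_j$, and we put $s=|x_j|$. On
its complement $B^c$ we put $t=x_jZ$. Define
$$
 \Sigma=\E[s^2;B],\qquad L=\E[1-s^2;B]=1-\E[Z^2]\le\tfrac3{10}.
$$
Then $B$ has probability $L+\Sigma$, while $\E[t;B^c]=N+\Sigma$ and
$\E[t^2;B^c]=\frac13-\Sigma$. It follows that
\begin{equation}\label{eq:mom}
 \E[1+t;B^c]=1-L+N,\qquad \E[1-t^2;B^c]=\tfrac23-L.
\end{equation}
The first of these quantities equals $\E|x_j+Z|\le1$, so $N\le L$. Expanding
$\E[(3t-2)^2;B^c]\ge0$ gives
\begin{equation}\label{eq:Sigma}
 25\Sigma\le7-4L-12N.
\end{equation}

Let $(k,Z')$ be an independent copy of $(j,Z)$. Define $S$ by \eqref{eq:S}, with
$Z,Z'$ in place of $z_j,z_k$. As in \eqref{eq:mean},
$$
 \E S=\|Y\|^2+\tfrac13-2q_Y(y)+2N^2,
$$
so it suffices to prove $\E S\ge2N^2$. If neither copy is in $B$, then $S\ge0$ by
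\eqref{eq:Spos}. If both are in $B$, then
$$
 S=(1-x_j^2)(1-x_k^2)+(Y_{jk}-x_jx_k)^2,
$$
and this case contributes at least $L^2$ to $\E S$.

Now let the first copy be in $B$ and the second in $B^c$. Write $Z=\zeta s$ with
$\zeta=\pm1$, and put $t=x_kZ'$ and $h=\zeta Z'Y_{jk}$. Inequality \eqref{eq:comp}
with $\sigma=\zeta Z'$ gives $s+t\le1-h$, that is, $s-h\ge2s+t-1$. Furthermore,
$$
 S=(s-h)^2+1-t^2-2s^2(1+t).
$$
For $\theta\ge0$ and $\gamma=\theta(1+t)$ we have
$(s-h)^2\ge2\gamma(2s+t-1)-\gamma^2$. Substituting,
$$
 S\ge(1-\theta)^2(1-t^2)-2(s-\theta)^2(1+t).
$$
Fix the first copy, and let $G$ be the integral of $S$ over the event that the
second copy is in $B^c$. By \eqref{eq:mom} and $N\le L$,
$$
 G\ge(1-\theta)^2\big(\tfrac23-L\big)-2(s-\theta)^2\qquad\text{for all }\theta\ge0.
$$
Put $g=(22-36L)/25>0$ and $\kappa=5L/3\le\frac12$. If $s\ge\frac16$, the choice
$\theta=(6s-1)/5$ gives $G\ge g(1-s)^2$. If $s<\frac16$, the choice $\theta=0$
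gives $G\ge\frac{11}{18}-L=\frac{25}{36}g\ge g\kappa$. Since
$$
 (1-s)^2-\kappa\Big(1-\frac{s^2}{1-\kappa}\Big)
 =\frac{(1-\kappa-s)^2}{1-\kappa}\ge0,
$$
in both cases $G\ge g\kappa\,(1-s^2/(1-\kappa))$. Integrating over $B$ and using
\eqref{eq:Sigma},
$$
 \E[G;B]\ge gL^2\Big(\frac53-\frac{25\Sigma}{9-15L}\Big)
 \ge gL^2\,\frac{8-21L+12N}{9-15L}.
$$
The last numerator is positive, and it equals $8-9L-12(L-N)$, where
$8-9L\ge\frac{53}{10}$. Also $g\ge\frac{12}{125}(9-15L)$. Hence the two mixed
cases together contribute
$$
 2\,\E[G;B]\ge\tfrac{24}{125}L^2\big(\tfrac{53}{10}-12(L-N)\big)
 \ge L^2\big(1-3(L-N)\big).
$$
Finally, $3L^2\le2(L+N)$, so
$$
 \E S\ge2L^2-3L^2(L-N)\ge2L^2-2(L+N)(L-N)=2N^2.\qedhere
$$
\end{proof}

\begin{theorem}\label{thm:det}
Let $1/\sqrt3<c<1$ and $\varepsilon>0$. For all $n\ge n_0(c,\varepsilon)$ and every
nonzero symmetric $n\times n$ matrix $A$, there is a sign vector $w$ such that
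$$
 |\ip wz|\ge\frac{3c^2-1}{60}-2\varepsilon\qquad\text{for every }z\in\F(A,c).
$$
\end{theorem}

\begin{proof}
We may assume $\F(A,c)\ne\emptyset$ and $\varepsilon<(3c^2-1)/6$. Take $Y$ from
Lemma~\ref{lem:proj} and put $V=\|Y\|^2\in[c^2,1]$. We claim that there is
$u\in[-1,1]^n$ with $\|u\|_1\le\frac45$ such that, for $y\in[-1,1]^n$,
\begin{equation}\label{eq:claim}
 D(u,y)\le0\quad\Longrightarrow\quad q_Y(y)\le\tfrac12\big(V+\tfrac13\big).
\end{equation}
Let $\lambda_1$, $v_1$ and $\nu$ refer to the matrix $\hat Y=Y/\|Y\|$, as in
\eqref{eq:spec}. Since $\sqrt{V/3}\le\frac12(V+\frac13)$, the conclusion of
\eqref{eq:claim} holds whenever $q_{\hat Y}(y)\le1/\sqrt3$.

Suppose first that $\lambda_1\le10/(7\sqrt3)$. Let $u$ be a column of $Y$ of
largest norm, scaled down so that $\|u\|^2=\frac13$. Then
$\|u\|_1\le\|u\|<\frac45$. If $\|y\|^2<\frac7{10}$, then
$q_{\hat Y}(y)\le\lambda_1\|y\|^2\le1/\sqrt3$. Otherwise Lemma~\ref{lem:key}
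applies.

Suppose next that $\lambda_1>10/(7\sqrt3)$, so that $\lambda_1>\nu$. Take $u$ from
Lemma~\ref{lem:clip} with $v=v_1$ and $\tau=\frac25$. Then $\|u\|_1\le\frac45$. If
$D(u,y)\le0$, then
$$
 a^2\le\|y\|^2\le\min\big\{1,\tfrac{29}{25}-\tfrac45a\big\},
$$
which forces $a\le\frac34$. By \eqref{eq:spec},
$$
 q_{\hat Y}(y)\le\phi(a):=(\lambda_1-\nu)a^2
 +\nu\min\big\{1,\tfrac{29}{25}-\tfrac45a\big\}.
$$
The function $\phi$ is increasing on $[0,\frac15]$ and convex on
$[\frac15,\frac34]$. We have $\phi(\frac34)\le\frac9{16}<1/\sqrt3$. Moreover,
$\lambda_1+24\nu$ decreases with $\lambda_1$ in the present range, so
$$
 \phi\big(\tfrac15\big)=\frac{\lambda_1+24\nu}{25}
 \le\frac{10+24\sqrt{47}}{175\sqrt3}<\frac1{\sqrt3}.
$$
This proves \eqref{eq:claim}.

Apply Lemma~\ref{lem:round} to $Y$ and $u$. For $z\in\F(A,c)$, the corresponding
$y$ has $q_Y(y)\ge V-\varepsilon$. Put $\eta=\max\{D(u,y),0\}$. If
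$\eta\ge\frac1{10}$ we are done. Otherwise $y'=(1-5\eta)y$ satisfies
$$
 \|u\pm y'\|_1\le(1-5\eta)(1+\eta)+5\eta\|u\|_1\le1.
$$
By \eqref{eq:claim}, $(1-10\eta)V-\varepsilon\le q_Y(y')\le\frac12(V+\frac13)$.
Hence $10\eta\ge10\eta V\ge(3c^2-1)/6-\varepsilon>0$. In particular $\eta=D(u,y)$,
and the inequality $|\ip wz|\ge\eta-\varepsilon$ completes the proof.
\end{proof}

Above $1/\sqrt2$ the clipped eigenvector alone gives a better bound.

\begin{theorem}\label{thm:high}
Let $1/\sqrt2<c<1$ and $0<\varepsilon<c-1/\sqrt2$. For all $n\ge n_0(\varepsilon)$
and every nonzero symmetric $n\times n$ matrix $A$, there is a sign vector $w$
such that $|\ip wz|\ge2c-1-3\varepsilon$ for every $z\in\F(A,c)$.
\end{theorem}

\begin{proof}
Assume $\|A\|=1$ and $\F(A,c)\ne\emptyset$, so that $\lambda_1\ge c>\nu$. Put
$b=c-\varepsilon$. Take $u$ from Lemma~\ref{lem:clip} with $v=v_1$ and
$\tau=\sqrt b$, and apply Lemma~\ref{lem:round} to $A$ and $u$. For $z\in\F(A,c)$
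and the corresponding $y$, let $P=\ip{v_1}y^2$ and $Q=\|y\|^2-P$. By
\eqref{eq:spec}, $b\le\lambda_1P+\nu Q\le\sqrt{P^2+Q^2}$. If $P<Q$, we would also
have $b\le\frac12(\lambda_1+\nu)(P+Q)\le1/\sqrt2$, which is false. So
$(P,Q)=R(\cos\varphi,\sin\varphi)$ with $R\ge b$ and $0\le\varphi\le\pi/4$.
Lemma~\ref{lem:clip} gives
$$
 D(u,y)\ge b\big(\cos\varphi+\sin\varphi+2\sqrt{\cos\varphi}\,\big)-b-1.
$$
The function in parentheses is concave on $[0,\pi/4]$, with values $3$ and
$\sqrt2+2^{3/4}>3$ at the endpoints. Thus $D(u,y)\ge2b-1$.
\end{proof}

The constant $2c-1$ cannot be improved. Let $k=\lceil cn\rceil$ and
$A=J_k\oplus O$. Every sign vector $z$ whose first $k$ entries equal $1$ has cosine
$k/n\ge c$. Given a sign vector $w$, orient it so that $\alpha=w_1+\dots+w_k\ge0$.
As the last $n-k$ entries of $z$ vary, $w^\T z$ runs from $\alpha-(n-k)$ to
$\alpha+(n-k)$ in steps of $2$. So some $z\in\F(A,c)$ has
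\begin{equation}\label{eq:dead}
 |\ip wz|\le\max\{2k-n,1\}/n.
\end{equation}

\section{Community detection in the worst case}\label{sec:comm}

We first assemble the preceding results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements about $\rd$ in points 2 and 3 follow from Theorems~\ref{thm:det}
and \ref{thm:high} and from \eqref{eq:dead}.

Given $x\in[-1,1]^n$, draw independent signs $w_j$ with means $x_j$. By
Hoeffding's inequality, for each sign vector $z$ we have
$|\ip wz|\ge|\ip xz|-\varepsilon$ with probability at least
$1-2e^{-n\varepsilon^2/2}$. With $x$ from Theorem~\ref{thm:col} this gives
$\rr(c)\ge r$. For $c>1/\sqrt2$, take instead the vector $u$ of
Lemma~\ref{lem:clip} with $v=v_1$ and $\tau=\sqrt\xi$. Theorem~\ref{thm:FT} yields
$|\ip uz|\ge\xi$ on $\F(A,c)$, so $\rr(c)\ge\xi$.

For the upper bounds, note that if a random $w$ succeeds on each of $m$ vectors
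with probability greater than $1-1/m$, then some outcome succeeds on all of them.
The example \eqref{eq:chain} therefore gives $\rr(c)\le1/m$ whenever $c\le c_m$.
If $c\le1/\sqrt3$ this holds for all $m$, which proves point 1. If $c>1/\sqrt3$ it
holds for $m=\lfloor1/r\rfloor$. Finally, for $c>1/\sqrt2$, the example
$J_k\oplus J_{n-k}$ with $k=\lceil\xi n\rceil$ has $z^\pm\in\F(A,c)$, and
\eqref{eq:two} gives $\rr(c)\le\xi$.
\end{proof}

None of the estimates above requires a search over partitions. They use one convex
quadratic program over $\mathcal M$ and a number of eigenvectors that is bounded
independently of $n$.

Consider now a graph with a symmetric nonnegative weight matrix $W$, loops being
allowed. Its modularity matrix, in the form used in \cite{FT}, is
$$
 M=W-\frac{\uno^\T W\uno}{n^2}J.
$$
A planted bisection is a sign vector $z$ with $\uno^\T z=0$. Restricting attention
to these matrices and vectors does not move the threshold.

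\begin{corollary}\label{cor:graph}
In the definitions of $\rd$ and $\rr$, let $n$ be even, let $A$ range only over
nonzero modularity matrices of weighted graphs, and let $z$ range only over the
bisections in $\F(A,c)$. Then points 1 and 2 of Theorem~\ref{thm:main} remain true.
For $1/\sqrt2<c<1$ we have $\rd(c)\ge2c-1$ and $\rr(c)=\xi$.
\end{corollary}

\begin{proof}
The lower bounds are special cases of Theorem~\ref{thm:main}. For the upper
bounds, take either example of Section~\ref{sec:loc} and replace $A$ and $z$ by
$$
 A'=\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad
 z'=\begin{pmatrix}z\\-z\end{pmatrix}.
$$
Cosines are unchanged and $z'$ is a bisection. The entries of $A'$ lie in $[-1,1]$
and sum to zero, so $A'$ is the modularity matrix of $W=A'+J$. If $w=(w',w'')$ is a
sign vector, then $\ip w{z'}=\ip{(w'-w'')/2}z$. The bounds \eqref{eq:cross} and
\eqref{eq:two} hold on the whole cube, so they apply to $(w'-w'')/2$.
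\end{proof}

The positive results hold in particular for unweighted graphs. The graphs that
show sharpness are weighted, and we do not determine the threshold within the
class of unweighted graphs.

\begin{thebibliography}{99}

\bibitem{BBC} N. Bansal, A. Blum, S. Chawla. Correlation clustering.
\emph{Machine Learning} 56 (2004), 89--113.

\bibitem{DL} M. Deza, M. Laurent. \emph{Geometry of Cuts and Metrics}.
Springer, 1997.

\bibitem{DOHS} J. Ding, T. d'Orsi, Y. Hua, D. Steurer. Reaching Kesten--Stigum
threshold in the stochastic block model under node corruptions. arXiv:2305.10227.

\bibitem{FT} D. Fasino, F. Tudisco. Localization of dominant eigenpairs and
planted communities by means of Frobenius inner products. arXiv:1602.05459.

\bibitem{FK} A. Frieze, R. Kannan. Quick approximation to matrices and
applications. \emph{Combinatorica} 19 (1999), 175--220.

\bibitem{HHMRS} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer.
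Optimal robust community detection. arXiv:2611.25157.

\bibitem{HS} S. B. Hopkins, D. Steurer. Bayesian estimation from few samples:
community detection and related problems. arXiv:1710.00264.

\bibitem{K} D. E. Knuth. Efficient balanced codes.
\emph{IEEE Trans. Inform. Theory} 32 (1986), 51--53.

\bibitem{LM} A. Liu, A. Moitra. Minimax rates for robust community detection.
arXiv:2207.11903.

\bibitem{M1} M. Meil\u a. How to tell when a clustering is (approximately) correct
using convex relaxations. \emph{Adv. Neural Inf. Process. Syst.} 31 (2018).

\bibitem{M2} M. Meil\u a. Good (K-means) clusterings are unique (up to small
perturbations). \emph{J. Multivariate Anal.} 173 (2019).

\bibitem{Priv} \emph{Pure privacy for structured problems in polynomial time}.
Preprint, arXiv:2612.34609.

\end{thebibliography}

\end{document}
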